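\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\usepackage[title]{appendix}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\SD}{\mathscr{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sel}{Sel}

\title{Inverting the Generator of CycleGAN: An Inverse Function Theorem for Norm-Constrained ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CycleGAN requires two neural networks to be inverse to each other. We ask whether a norm bound on the forward generator already implies one for the backward generator, and we prove that it does at every depth. If a ReLU network of depth $\CL$ and norm $B$ on $[0,1]^d$ has a $\kappa$-Lipschitz inverse, then the inverse is approximated to any accuracy $\tau$ by a network of depth $O(\log\frac1\tau)$ whose norm depends neither on $\tau$ nor on the width of the given network. No monotonicity, smoothness or smallness is assumed. For one hidden layer we determine the worst-case norm of the inverse: it has order $\kappa^{d+1}B^d$, and this order is attained by an exact inverse of fixed width. As an application, CycleGAN has excess risk $O(\sqrt{\log N/N})$ from $N$ samples under an assumption on the forward translation alone.
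\end{abstract}

\section{Introduction}
Unpaired translation is the task of learning a correspondence between two distributions from samples that are not matched. \textbf{CycleGAN} \cite{zhu} approaches it with a forward generator $G:X\to Y$ and a backward generator $F:Y\to X$. For distributions $\mu$ on $X$ and $\nu$ on $Y$, it minimizes
\begin{equation}\label{eq:loss}
L(F,G)=\lambda\CL_{cyc}(\mu,\nu,F,G)+d_{\SD_X}(\mu,F_\#\nu)+d_{\SD_Y}(\nu,G_\#\mu).
\end{equation}
The last two terms compare generated and target distributions. The first is small when $F$ and $G$ nearly invert each other.

Statistical guarantees for this model were given by Chakrabarty and Das \cite{cd} and by Sun, Shen and Feng \cite{ssf}. The latter work takes ReLU generators with norm constraints $B_G$ and $B_F$, approximates a forward and a backward transport map separately, and lets both constraints grow with the sample size. Cycle consistency, however, essentially determines $F$ from $G$. This suggests a question about the two constraints: \emph{if $G$ has norm $B_G$ and is stably invertible, how large must $B_F$ be?} In particular, can $B_F$ stay bounded as $G$ gets wider and the cycle error tends to zero?

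The known ways of inverting a network do not settle this. Puthawala et al.\ \cite{put} study injectivity and inverse Lipschitz constants of ReLU networks. The inverse is piecewise affine and hence a network \cite{arora}, but this gives no bound independent of the number of pieces. Fixed-point iteration inverts a residual block $x+g(x)$ when $g$ is a contraction \cite{behr}, but after $t$ steps the norm bound is of order $B^t$ if $g$ has norm $B>1$. Rim et al.\ \cite{rim} invert a univariate network by bisection, and Lerma Pineda and Petersen \cite{lp} approximate Lipschitz inverse maps, in both cases with bounds on the size. One may also regard the inverse as a general Lipschitz function. The norm bounds for such functions \cite{jwy,yz}, recently improved by Maiale \cite{maiale}, grow like a power of the inverse accuracy. In dimension greater than two this growth is unavoidable at logarithmic depth \cite{jwy}.

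The question also concerns the function spaces of norm-constrained networks \cite{ew2,nn}. E and Wojtowytsch \cite{ew1} showed that one hidden layer of finite norm cannot produce a curved crease. Hence that class is not closed under inversion, as the map $(x_1,x_2)\mapsto(x_1,x_2+\max\{x_2,0\}+x_1^2)$ shows. The closest positive result we know is the theorem of Vesel\'y and Zaj\'\i\v{c}ek \cite{vz} that, in finite dimension, a bi-Lipschitz difference of convex maps has locally an inverse of the same kind; see also \cite{duda}. That result concerns a larger class and gives no bound on a network norm.

We prove an inverse function theorem in the network norm itself. It holds for forward generators of any given depth, uniformly in their width. Section \ref{sec:pre} fixes the setting, and Section \ref{sec:err} contains the results:
\begin{itemize}
\item Section \ref{sec:inv} shows that one value of $B_F$ suffices for all widths and accuracies (Theorem \ref{thm:deep}). For one hidden layer it gives the sharp order of $B_F$ (Theorem \ref{thm:sharp}).
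\item Sections \ref{sec:app} and \ref{sec:est} bound the approximation and estimation errors of CycleGAN at a fixed norm.
\item Section \ref{sec:risk} combines them into an excess risk of order $\sqrt{\log N/N}$ (Theorem \ref{thm:risk}).
\end{itemize}
The longer proofs are in Appendix \ref{sec:proof}.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $\sigma(t)=\max\{t,0\}$. Coordinatewise truncation to an interval or cube $I$ is denoted by $\clip_I$.

\paragraph{ReLU Neural Networks}
As in \cite{ssf}, a network of depth $\CL$ consists of affine maps $x\mapsto A_\ell x+b_\ell$, $0\le\ell\le\CL$, separated by $\CL$ hidden layers. Each hidden neuron applies either $\sigma$ or the identity. The \emph{norm} of the network is
\[
\|(A_\CL,b_\CL)\|_\infty\prod_{\ell<\CL}\max\{\|(A_\ell,b_\ell)\|_\infty,1\},
\]
where $\|\cdot\|_\infty$ is the largest absolute row sum. The class with width at most $\CW$, depth $\CL$ and norm at most $B$ is $\NN(\CW,\CL,B)$. Its members are $B$-Lipschitz, and it increases with each parameter.

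It is convenient to compute with paths. Regard each bias as an edge from a constant input $1$. The \emph{weight} of a neuron on a set of inputs is the sum, over all paths from these inputs to the neuron, of the absolute product of the coefficients. For a network we take the maximum over its outputs. The \emph{total weight} is the weight on all inputs, including $1$. It is at most the norm. Conversely, dividing each hidden neuron by its total weight, and deleting those of weight zero, makes the norm equal to the total weight \cite{nts,bk}. So the two quantities are interchangeable.

A \emph{limit network} is a pointwise limit, on the whole input space, of networks with bounded total weight. We assign to it any bound on weights or depth that holds along the whole sequence.

\paragraph{CycleGAN}
Let $X=[0,1]^d$ and $Y=[0,1]^D$ with $D\ge d$. In \eqref{eq:loss}, $\lambda>0$ and
\begin{gather*}
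\CL_{cyc}(\mu,\nu,F,G)=\BE_\mu\|x-F(G(x))\|_1+\BE_\nu\|y-G(F(y))\|_1,\\
d_\SD(\mu,\mu')=\sup_{f\in\SD}\{\BE_\mu f-\BE_{\mu'}f\}.
\end{gather*}
The classes $\SD_X,\SD_Y$ consist of the scalar networks of norm at most one with some prescribed positive width and depth. The empirical loss $\hat L$ is obtained by replacing $\mu$ and $\nu$ with the empirical measures of $n$ and $m$ i.i.d.\ samples. We put $N=\min\{n,m\}$ and assume $N\ge2$.

\paragraph{Assumption on the forward generator}
For $\kappa\ge1$ and $\tau\ge0$, a map $G:X\to\BR^D$ is \emph{$(\kappa,\tau)$-invertible} if
\begin{equation}\label{eq:inv}
\|x-x'\|\le\kappa\|G(x)-G(x')\|+\tau\qquad(x,x'\in X).
\end{equation}
Some such condition is necessary. Indeed, \eqref{eq:inv} holds as soon as any $\kappa$-Lipschitz map $F$ satisfies $\sup_X\|F(G(x))-x\|\le\tau/2$.

\section{Error Analysis}\label{sec:err}
Let $(\tilde F,\tilde G)$ and $(\hat F,\hat G)$ minimize $L$ and $\hat L$ over the generator classes, and let $L^*$ be the infimum of $L$ over measurable maps. We use the decomposition
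\begin{equation}\label{eq:dec}
L(\hat F,\hat G)-L^*=\underbrace{L(\tilde F,\tilde G)-L^*}_{\text{approximation error}}+\underbrace{L(\hat F,\hat G)-L(\tilde F,\tilde G)}_{\text{estimation error}}.
\end{equation}
To control the first term without increasing the norm, we must first invert a network.

\subsection{Inversion Error}\label{sec:inv}
The maximum of $M$ networks can be computed at a cost proportional to $M$. Our first lemma shows that the dependence on $M$ disappears if the maximum is attained by a fixed fraction of them. This allows us to build networks from randomized algorithms.

\begin{lemma}[Selection]\label{lem:sel}
For $0<p\le1$ there is a constant $C_p$ with the following property. For every finite probability space $(\Omega,\BP)$ there is a limit network $\Sel:\BR^\Omega\to\BR$ of total weight at most $C_p$ such that
\[
t\le\Sel(a)\le\max_\omega a_\omega\qquad\text{whenever }\BP(a_\omega\ge t)\ge p.
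\]
For every $M_0\ge2$, a network of total weight at most $C_p$ and depth $O(\log M_0)$ approximates $\Sel(a)$ within $C_p\|a\|/M_0$.
\end{lemma}

We apply this to a randomized search for the solution of $G(x)=y$. Suppose $x$ is known up to distance $r$. If few neurons can change sign within that distance, then $G$ is locally an affine map plus a remainder of small weight, and fixed-point iteration solves the equation at bounded cost. The difficulty is that these few neurons vary with $y$. Lemma \ref{lem:comp} in the appendix overcomes it by routing them through shared subnetworks. If many neurons can change sign, we sample some of them and solve on their common zero set. This reduces $r$ enough to fix the signs of a positive fraction of all neurons, so the number of rounds is bounded. The scheme is modeled on pruning and sampling methods for low-dimensional linear programming \cite{megiddo,clarkson}.

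\begin{theorem}[Inverse function theorem]\label{thm:deep}
For all $d,D,\CL$ and $B,\kappa\ge1$ there is a constant $R=R(d,D,\CL,B,\kappa)$ with the following property. Let $0<\tau\le\frac12$, let $\CW$ be arbitrary, and let $G\in\NN(\CW,\CL,B)$ be $(\kappa,\tau)$-invertible. Then there is a network $F$ of norm at most $R$ and depth at most $R\log\frac1\tau$ such that
\[
\sup_{x\in X}\|F(G(x))-x\|\le4\tau .
\]
The width of $F$ is bounded in terms of $d,D,\CL,B,\kappa,\tau$ only.
\end{theorem}

Thus, whatever uniform cycle error a $\kappa$-Lipschitz backward map achieves, a network of bounded norm achieves it up to an absolute factor, or to arbitrary accuracy if that error is zero. For one hidden layer we can invert exactly and find the best order of $R$.

\begin{theorem}[Sharp norm of the inverse]\label{thm:sharp}
Let $B,\kappa\ge1$.
\begin{enumerate}
\item[(a)] Let $G\in\NN(\CW,1,B)$ map $X$ into $Y$ and be $(\kappa,0)$-invertible. There is a network $F$ with $F\circ G=\mathrm{id}$ on $X$, width at most $2D+3d+2$, and norm at most $C_{d,D}\,\kappa^{d+1}B^d$.
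\item[(b)] Let $D=d$ and $\kappa\ge40d$. There are a map $G$ as in (a), absolutely continuous distributions $\mu$ and $\nu=G_\#\mu$, and $\varepsilon_0>0$ such that $L(F,G')\ge\varepsilon_0$ for every measurable $G':X\to Y$ and every network $F$ of norm at most $c_d\,\kappa^{d+1}B^d$, whatever its width and depth. Here $c_d>0$.
\end{enumerate}
\end{theorem}

In (a), $L(F,G)=0$ whenever $\nu=G_\#\mu$. For $D=d>3$ the width is at most $d^2+2d$, the width used in \cite{ssf}. Part (b) shows that retraining the forward generator cannot lower the exponent $d$.

\subsection{Approximation Error}\label{sec:app}
We now make an assumption on one direction of the translation only:
\begin{enumerate}
\item[(A)] $\nu=T_\#\mu$, where $T:X\to Y$ is $(\kappa,0)$-invertible and is a uniform limit of networks of depth $\CL_0$ and norm at most $B_0$, with $B_0\ge1$.
\end{enumerate}
Thus $T$ may have infinite width, as in \cite{ew2,nn}, and $\mu$ need not have a density. Let $R$ be the constant of Theorem \ref{thm:deep} for $(d,D,\CL_0,B_0,\kappa)$, increased so that $R\ge\max\{B_0,2\CL_0\}$. In the rest of this section, both generators range over $\NN(\CW,\CL,R)$, the discriminators have depth $\CL$, and $C$ depends only on $d,D,\CL_0,B_0,\kappa$.

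\begin{prop}\label{prop:app}
Under (A) we have $L^*=0$. If $0<\tau\le\frac12$, $\CL\ge R\log\frac1\tau$ and $\CW$ is sufficiently large, then $L(\tilde F,\tilde G)\le C(1+\lambda)\tau$.
\end{prop}

\subsection{Estimation Error}\label{sec:est}
Since the norm is now fixed, the method of Golowich, Rakhlin and Shamir \cite{grs} gives a bound that does not involve any width.

\begin{prop}\label{prop:est}
With probability at least $1-\delta$,
\[
L(\hat F,\hat G)-L(\tilde F,\tilde G)\le C(1+\lambda)\sqrt{\frac{\CL+\log(1/\delta)}{N}} .
\]
\end{prop}

\subsection{Upper Bound of Excess Risk}\label{sec:risk}
\begin{theorem}\label{thm:risk}
Assume (A). Let $\CL=\lceil R\log N\rceil$ and let $\CW$ be sufficiently large. With probability at least $1-\delta$, every empirical minimizer satisfies
\[
L(\hat F,\hat G)-L^*\le C(1+\lambda)\sqrt{\frac{\log(N/\delta)}{N}} .
\]
\end{theorem}
\begin{proof}
Insert Proposition \ref{prop:app} with $\tau=1/N$ and Proposition \ref{prop:est} into \eqref{eq:dec}.
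\end{proof}

\section{Conclusion and Discussion}
A stably invertible forward generator of bounded norm and depth has backward generators of bounded norm and arbitrarily small cycle error. For one hidden layer, the worst-case relation between the two constraints is $B_F\asymp\kappa^{d+1}B_G^d$. Giving both generators the norm that suffices for one of them can therefore leave an error that no width, depth or sample size removes.

The rate in Theorem \ref{thm:risk} has a dimension-free exponent, in contrast to the rate $N^{-\alpha/(2d+3)}$ of \cite{ssf}. The hypotheses differ: that work assumes $\alpha$-H\"older transport maps in both directions, while we assume a bi-Lipschitz map of bounded network norm in one direction.

For $\CL\ge2$ our constant $R$ is very large and the inverse is approximate. We do not know whether $R$ can be taken independent of $\CL$, or whether the exponent $d$ of Theorem \ref{thm:sharp} suffices at greater depth.

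\newpage
\begin{appendices}
\section{Proof}\label{sec:proof}

\subsection{Proof for deep forward generators}
In this subsection $n$ and $m$ do not denote sample sizes.

\paragraph{Rules for weights}
A limit network $h(p,u)$ has \emph{type} $(K,\eta)$ if its weight on $(1,p)$ is at most $K$ and its weight on $u$ is at most $\eta$. A function on a set has given weights if it is the restriction of a limit network with these weights. We use four rules.
\begin{enumerate}
\item[(W1)] A limit network of type $(K,\eta)$ is $K$-Lipschitz in $p$ and $\eta$-Lipschitz in $u$, and $\|h(0,0)\|\le K$. Hence the defining convergence is locally uniform, and each type is closed under pointwise limits.
\item[(W2)] Weights satisfy the triangle inequality under linear combinations, are not increased by $\sigma$, and multiply under substitution. In particular, an average obeys any bound common to its terms. If $h$ has total weight $K$ and each of its arguments has total weight at most $K'\ge1$, then the composition has total weight at most $KK'$. Both facts hold however many terms or arguments there are. From $\max\{a,b\}=b+\sigma(a-b)$, a maximum or minimum of two inputs has total weight at most $3$. By iteration, the weight of $\max_i f_i$ is at most twice the sum of the weights of the $f_i$.
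\item[(W3)] On $[-1,1]$ we have $t^2=2\int_0^1[\sigma(t-s)+\sigma(-t-s)]\,\dd s$. By polarization, multiplication on $[-1,1]^2$ is a limit network of depth one. So if $|f|\le a$ and $|g|\le a'$ on a set, each weight of $fg$ there is at most $C(a\,\mathrm{wt}(g)+a'\,\mathrm{wt}(f))$, plus $Caa'$ on the constant input. Likewise $1/t$ on a compact subinterval of $(0,\infty)$ is a limit network of depth one, by Taylor's formula. So is the Euclidean norm, being a multiple of the average of $|v\cdot e|$ over unit vectors $e$.
\item[(W4)] Replacing the constant input by a variable $r$ turns $h(p)$ into a limit network in $(r,p)$, after passing to a subsequence. It has the same total weight, vanishes at the origin, and equals $rh(p/r)$ for $r>0$.
\end{enumerate}

\paragraph{Proof of Lemma \ref{lem:sel}}
Fix a smooth $2\pi$-periodic function $\psi(s)=\sum_k\hat\psi_ke^{\mathrm iks}$ with $0\le\psi\le1$, $\psi(0)=0$ and $\psi=1$ on $[p,1]$. Put $S(t)=\BP(a_\omega>t)$ and
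\[
\Sel(a)=\int_\BR\bigl[\psi(S(t))-\psi(\one_{t<0})\bigr]\dd t
=\sum_{k\ne0}\hat\psi_k\int_\BR\bigl[e^{\mathrm ikS(t)}-e^{\mathrm ik\one_{t<0}}\bigr]\dd t .
\]
All the integrands vanish for $|t|>\|a\|$. If $\BP(a_\omega\ge t_0)\ge p$, then $\one_{t<t_0}\le\psi(S(t))\le\one_{t<\max a}$. This gives the two inequalities of the lemma.

To bound the weight we use the Poisson estimator of an exponential (see \cite{bprf}). Fix $k\neq0$, let $M$ be Poisson with mean $k^2$, and draw $\omega_1,\dots,\omega_M$ independently from $\BP$. Let $a_{(1)}\ge\dots\ge a_{(M)}$ be the sampled values and put $\zeta=1+\mathrm i/k$. The number $M(t)$ of sampled values above $t$ is Poisson with mean $k^2S(t)$. Thus $\BE\zeta^{M(t)}=e^{\mathrm ikS(t)}$, and also $\BE\zeta^M=e^{\mathrm ik}$. Since $\zeta^{M(t)}=1+\sum_{j\le M}(\zeta^j-\zeta^{j-1})\one_{t<a_{(j)}}$, we obtain
\[
\int_\BR\bigl[e^{\mathrm ikS(t)}-e^{\mathrm ik\one_{t<0}}\bigr]\dd t=\BE\sum_{j=1}^M(\zeta^j-\zeta^{j-1})\,a_{(j)} .
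\]
One can sort $M$ numbers with $O(\log M)$ layers of pairwise maxima and minima \cite{aks}. By (W2), each $a_{(j)}$ is therefore a network of total weight at most $M^c$, for an absolute constant $c$. As $\BE|\zeta|^{2M}=e$, the Cauchy--Schwarz inequality gives
\[
\BE\bigl[M^{c+2}|\zeta|^M\bigr]\le C|k|^{2c+4}.
\]
This is summable against $|\hat\psi_k|$. Taking real parts, $\Sel$ is a series of networks whose total weights sum to at most a constant $C_p$. One power of $M$ was spare, so the terms with $M>M_0$ contribute weight at most $C_p/M_0$. The other terms involve finitely many order statistics and form a network of depth $O(\log M_0)$. \qed

\paragraph{Tree form}
Consider a tree in which each node of height $k\ge1$ has $n$ children of height $k-1$. Attach a function to each node by
\begin{equation}\label{eq:tree}
f_v(z)=c_v\cdot z+c_v'\quad(\text{height }0),\qquad
f_v=\frac1n\sum_{v'\text{ child of }v}s_{v'}\,\sigma(f_{v'})\quad(\text{otherwise}),
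\end{equation}
where $\|c_v\|_1+|c_v'|\le1$ and $|s_{v'}|\le1$. Every $f_v$ has total weight at most one.

Any scalar network of width $\CW$, depth $k$ and total weight at most one equals $4^k$ times the root function of such a tree of height $k$, with $n=2(2\CW+1)$. To see this, use $t=\sigma(t)-\sigma(-t)$ and $1=\sigma(1)$ to write the network as $\sum_{i\le n/2}a_i\sigma(f_i)$. Here $\sum|a_i|\le2$, and the $f_i$ have depth $k-1$ and total weight at most one. Split the $i$th term into $\lceil n|a_i|/4\rceil$ equal parts. This gives at most $n$ terms with coefficients of size at most $4/n$. Pad with zero terms and apply induction.

\paragraph{Local description}
Let $\CQ_0$ be the set of $q=(b,c)$ with $|b|\le2$ and $\|c\|_1\le1$. Let $\CQ_k$ be the set of $q=(b,(s_i,q_i)_{i\le n})$ with $|b|\le2$, $|s_i|\le1$ and $q_i\in\CQ_{k-1}$. We write $b_i$ for the first entry of $q_i$. These sets are convex and contain $0$. Put
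\[
\alpha(b)=\min\{1,2-|b|\},\qquad\theta(b)=\sigma(b-1),
\]
so that $\alpha+\theta\le1$ on $[-2,2]$. Let $V\subset\BR^d$ be a subspace, with orthogonal projection $\Pi$ and $\Pi^\perp=I-\Pi$. For $\|u\|\le1$ define $J_0=c\cdot u$, $\ell_0=c$, $w_0=0$ and
\begin{align*}
J_k(q,u)&=\frac1n\sum_is_i\bigl[\sigma(b_i+J_{k-1}(q_i,u))-\sigma(b_i)\bigr],\\
\ell_k(q)&=\frac1n\sum_is_i\,\theta(b_i)\,\ell_{k-1}(q_i),\\
w_k(q)&=\frac1n\sum_i\varpi_i,\qquad\varpi_i=w_{k-1}(q_i)+\alpha(b_i)\,|\Pi\ell_{k-1}(q_i)| .
\end{align*}
Then $|J_k|\le1$ and $\|\ell_k\|_1\le1$.

These functions describe a tree near a point $z$ at a scale $r>0$. Put $b_v=\clip_{[-2,2]}(f_v(z)/r)$, and let $q_v$ collect the numbers $b,s,c$ of the subtree at $v$. Truncating $b$ to $[-2,2]$ does not change $\sigma(b+t)-\sigma(b)$ for $|t|\le1$. Hence, at height $k$,
\begin{equation}\label{eq:local}
f_v(z+ru)=f_v(z)+rJ_k(q_v,u)\qquad(\|u\|\le1).
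\end{equation}

Let $\rho_k=J_k-\ell_k\cdot u$, so that $|\rho_k|\le2$. For $|b|\le2$ and $|t|\le1$ we have
\[
\sigma(b+t)-\sigma(b)=\theta(b)t+\alpha(b)[\sigma(b+t)-\sigma(b)].
\]
It follows that $\rho_k=\frac1n\sum_i\Phi(s_i,q_i,u)$, where
\begin{equation}\label{eq:phi}
\Phi(s,q,u)=s\bigl[\theta\rho_{k-1}+\sigma(\alpha b+\alpha\ell_{k-1}\cdot u+\alpha\rho_{k-1})-\sigma(\alpha b)\bigr]
\end{equation}
and everything on the right is evaluated at $q\in\CQ_{k-1}$. By induction,
\begin{equation}\label{eq:lipV}
|\rho_k(q,u)-\rho_k(q,\tilde u)|\le w_k(q)\,|u-\tilde u|\qquad\text{if }u-\tilde u\in V .
\end{equation}
By (W2) and (W3), for $k\le\CL$ the functions $J_k,\ell_k,w_k,\rho_k,\Phi$ have total weight and depth at most $C(d,\CL)$, as functions of all their arguments. This bound does not depend on $n$.

The next lemma upgrades the Lipschitz bound \eqref{eq:lipV} to a bound on a weight, with a single network serving all parameters $q$.

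\begin{lemma}[Compression]\label{lem:comp}
For $0<\eta\le1$ there are $\epsilon(\eta)\in(0,\eta]$ and $K(\eta)$, depending also on $d$ and $\CL$ but not on $n$, with the following property. For every $k\le\CL$, subspace $V$ and $g\in V$ with $|g|\le1$, there is a limit network $h(q,u',u'')$ such that
\[
h(q,\Pi^\perp u,\Pi u)=J_k(q,u)-g\cdot u
\]
whenever $q\in\CQ_k$, $\|u\|\le1$, $w_k(q)\le\epsilon(\eta)$ and $|\Pi\ell_k(q)-g|\le\epsilon(\eta)$. Its weight on $u''$ is at most $\eta$. Its depth and its weight on $(1,q,u')$ are at most $K(\eta)$.
\end{lemma}

\begin{proof}
Write $u'=\Pi^\perp u$ and $u''=\Pi u$. Constants $C$ depend only on $d$ and $\CL$. We have
\[
J_k-g\cdot u=\rho_k+\ell_k\cdot u'+(\Pi\ell_k-g)\cdot u''.
\]
Truncate the coordinates of $\Pi\ell_k-g$ to $[-\epsilon,\epsilon]$. By (W3), the last two terms then have weight at most $C\epsilon$ on $u''$. So it suffices to prove, for every $\eta$, that $\rho_k$ has a representation of the required kind on $\{w_k\le\epsilon\}$ for some $\epsilon>0$.

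We use induction on $k$, starting from $\rho_0=0$. Let $\eta'>0$ be small, let $\epsilon'$ be given by the inductive hypothesis for $\eta'$, and put $\gamma=\min\{\epsilon',\eta'\}/4$. Let $\phi_j(t)=\clip_{[0,1]}(t/\gamma-j)$ for $j=1,2,3$. With $\Phi_i=\Phi(s_i,q_i,u)$, split
\[
\rho_k=\frac1n\sum_i(1-\phi_3(\varpi_i))\Phi_i+H,\qquad H=\frac1n\sum_i\phi_3(\varpi_i)\Phi_i .
\]

\emph{The first sum.} Its $i$th coefficient vanishes unless $\varpi_i<4\gamma$. In that case $w_{k-1}(q_i)\le\epsilon'$ and $|\alpha(b_i)\Pi\ell_{k-1}(q_i)|\le\eta'$. So two replacements in \eqref{eq:phi} leave the sum unchanged. We replace $\rho_{k-1}$ by its inductive representation, truncated to $[-2,2]$. We also replace $\alpha\ell_{k-1}\cdot u$ by
\[
\alpha\ell_{k-1}\cdot u'+\clip_{[-\eta',\eta']}(\alpha\Pi\ell_{k-1})\cdot u''.
\]
By (W2) and (W3), the first sum now has weight at most $C\eta'$ on $u''$.

\emph{The sum $H$.} Here we use rejection sampling. Fix an integer $m$. For $I=(i_1,\dots,i_m)\in\{1,\dots,n\}^m$ put
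\begin{align*}
\chi_I&=\sum_{j=1}^m\phi_3(\varpi_{i_j})\prod_{l<j}\bigl(1-\phi_1(\varpi_{i_l})\bigr),\\
p_I&=\sum_{j=1}^m\phi_2(\varpi_{i_j})\prod_{l<j}\bigl(1-\phi_2(\varpi_{i_l})\bigr)\,(s_{i_j},q_{i_j}).
\end{align*}
The coefficients in $p_I$ are nonnegative and sum to at most one, so $p_I\in[-1,1]\times\CQ_{k-1}$. Suppose the $j$th term of $\chi_I$ is nonzero. Then $\varpi_{i_j}>3\gamma$, and $\varpi_{i_l}<2\gamma$ for $l<j$. Hence it is the only nonzero term, and $p_I=(s_{i_j},q_{i_j})$. Therefore $0\le\chi_I\le1$ and
\[
\chi_I\,\Phi(p_I,u)=\sum_{j=1}^m\phi_3(\varpi_{i_j})\Phi_{i_j}\prod_{l<j}\bigl(1-\phi_1(\varpi_{i_l})\bigr).
\]
The average of the right side over $I$ is $ZH$, where
\[
Z=\sum_{j=0}^{m-1}(1-\bar\phi)^j,\qquad\bar\phi=\frac1n\sum_i\phi_1(\varpi_i)\le\frac{w_k}{\gamma}.
\]
Take $\epsilon=\gamma/(2m)$. On $\{w_k\le\epsilon\}$ we have $m/2\le Z\le m$, and so
\[
H=\frac1Z\cdot\frac1{n^m}\sum_I\chi_I\,\Phi(p_I,u'+u'').
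\]
The quantities $Z$, $\chi_I$ and the coordinates of $p_I$ depend only on $q$. Their total weights are bounded in terms of $m,\gamma,d,\CL$. Since $1/Z\le2/m$ and $\Phi$ has total weight at most $C$, this representation of $H$ has weight at most $C/m$ on $u''$.

Choose $\eta'$ and $m$ with $C\eta'+C/m\le\eta$. By (W2), the remaining weights and the depth are bounded independently of $n$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:deep}}
Divide $G$ by $4^\CL B$ and multiply $\kappa$ by the same factor. We may then assume that the coordinates of $G$ are the root functions of $D$ trees \eqref{eq:tree} of height $\CL$. In particular, $G$ is $1$-Lipschitz and $\|G\|\le1$ on $X$. Below, \emph{bounded} means bounded in terms of $d,D,\CL,\kappa$. Fractions and means of nodes refer to all nodes of one height in the $D$ trees.

For $z\in X$ and $y\in\BR^D$ put $r(z)=2\kappa\|G(z)-y\|$. Call $z$ \emph{finished} if $r(z)\le2\tau$. If $y=G(x)$ with $x\in X$, then by \eqref{eq:inv}
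\begin{equation}\label{eq:r}
r(z)\le2\kappa\|z-x\|,\qquad\text{and}\qquad\|z-x\|\le r(z)\ \text{ if $z$ is not finished.}
\end{equation}

\emph{Step 1: constants.} Put $\eta_*=1/(16d\kappa)$, $\epsilon_*=\epsilon(\eta_*)$ and $\beta_d=1/(4+16\kappa K(\eta_*))$. For $i=d,\dots,1$, set $e_{i,\CL}=\epsilon_*/D$, define for $k=\CL-1,\dots,0$
\[
\gamma_{ik}=\frac{e_{i,k+1}}8,\qquad\eta_{ik}=\frac{\beta_i\gamma_{ik}}{2d},\qquad e_{ik}=\gamma_{ik}\,\epsilon(\eta_{ik}),
\]
and then set
\[
\beta_{i-1}=\frac{\beta_i}{2\max_k(1+K(\eta_{ik})/\gamma_{ik})}.
\]
Let $\gamma_0=\min\gamma_{ik}$, and let $\epsilon_0$ be the minimum of $\epsilon_*$ and all $\epsilon(\eta_{ik})$. In the Euclidean unit ball of each subspace of $\BR^d$, fix an $\epsilon_0$-net with at most $(3/\epsilon_0)^d$ points.

\emph{Step 2: one round.} An \emph{instruction} consists of the following data.
\begin{itemize}
\item A number $j\in\{0,\dots,d\}$.
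\item For $i=1,\dots,j$, a height $k_i<\CL$, a node $v_i$ of that height, and a net vector $g_i\in V_{i-1}$ with $|g_i|\ge\gamma_{ik_i}$. Here $V_0=\BR^d$ and $V_i=V_{i-1}\cap g_i^\perp$, with projections $\Pi_i$.
\item A $D\times d$ matrix $A$ whose rows are net vectors of $V_j$, and such that $\|Av\|\ge\|v\|/(4\kappa)$ on $V_j$.
\item A vector $o$ in a fixed finite net of $[-1,1]^d$ containing $0$. Its mesh is chosen in Step 4.
\end{itemize}
By the Hahn--Banach theorem, applied to each coordinate, there is a matrix $P$ with $\|P\|_\infty\le4\kappa$ and $PAv=v$ on $V_j$. Let $h_i$ be given by Lemma \ref{lem:comp} for $k_i,V_{i-1},g_i,\eta_{ik_i}$. Let $h_*$ be the vector of the $D$ functions given by that lemma for the roots, with $V_j$, the rows of $A$, and $\eta_*$.

Let $q$ list the parameters of all nodes, and let $\hat y\in\BR^D$ and $u\in\BR^d$ be further variables. Define $a_0=0$ and
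\begin{align*}
a_i&=a_{i-1}-\frac{g_i}{|g_i|^2}\bigl[b_{v_i}+h_i(q_{v_i},a_{i-1},\Pi_{i-1}u)\bigr]\qquad(1\le i\le j),\\
\Theta(u)&=a_j-P\bigl[\hat y+h_*(q,a_j,\Pi_ju)\bigr].
\end{align*}
Orthogonal projections have row sums at most $d$. By induction, the weight of $a_i$ on $u$ is at most
\[
\beta_{i-1}+\frac{K(\eta_{ik_i})\beta_{i-1}+d\eta_{ik_i}}{\gamma_{ik_i}}\le\beta_i .
\]
So the weight of $\Theta$ on $u$ is at most $\beta_d+4\kappa(K(\eta_*)\beta_d+d\eta_*)=\frac12$. Its weight on $(1,q,\hat y)$ is at most some bounded $K_0$. By (W1), $\Theta$ is a $\frac12$-contraction of $\BR^d$ for every value of $(q,\hat y)$. Its iterates from $0$ have total weight at most $2K_0$, and hence so does its fixed point $\bar u(q,\hat y)$.

Given $(y,z)$, let $q$ be the local parameters at $z$ and scale $r=r(z)$, and let $\hat y=(G(z)-y)/r$. The round computes
\[
z^+=\clip_X\bigl(z+r\bar u(q,\hat y)\bigr),\qquad z^{++}=\clip_X\bigl(z^++r(z^+)\,o\bigr).
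\]
The numbers $r$, $rs_v$, $rb_v=\max\{-2r,\min\{2r,f_v(z)\}\}$, and the coordinates of $rc_v$ and $r\hat y$, are networks in $(y,z)$ of bounded total weight. By (W4) and (W2), $z^{++}$ is a limit network in $(y,z)$ of bounded total weight, for every instruction. When $r=0$, the term $r\bar u$ is zero.

We draw an instruction at random by making its choices one after another. Before each $i\le d$, a fair coin decides whether to stop. Every other choice is uniform over the heights, the nodes of the chosen height, or the relevant net. If a constraint on $g_i$ or $A$ fails, the round returns $z$.

\emph{Step 3: suitable instructions are likely.} Fix $x\in X$, $y=G(x)$ and a point $z\in X$ that is not finished. Suppose $V_{i-1}$ has been chosen. Let $\ell_v$ and $w_v$ be the values of $\ell_k$ and $w_k$ at $q_v$ for $V=V_{i-1}$. Let $\bar w_k$ be the mean of $w_v$ at height $k$. Then $\bar w_0=0$, and $\bar w_{k+1}-\bar w_k$ is the mean of $\alpha(b_v)|\Pi_{i-1}\ell_v|$ at height $k$.

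First suppose $\bar w_\CL>\epsilon_*/D$. Then $V_{i-1}\ne\{0\}$, so $i\le d$. There is $k<\CL$ with $\bar w_k\le e_{ik}$ and $\bar w_{k+1}>e_{i,k+1}$. Write $\gamma=\gamma_{ik}$. The numbers $\alpha(b_v)|\Pi_{i-1}\ell_v|$ at height $k$ lie in $[0,1]$ and have mean at least $4\gamma$. So a fraction at least $2\gamma$ of them are at least $2\gamma$. By Markov's inequality, $w_v>\epsilon(\eta_{ik})$ for a fraction at most $\gamma$. Hence the set $S_i$ of nodes of height $k$ with
\begin{equation}\label{eq:good}
|b_v|<2,\qquad|\Pi_{i-1}\ell_v|\ge2\gamma,\qquad w_v\le\epsilon(\eta_{ik})
\end{equation}
has fraction at least $\gamma$. Order $S_i$ by increasing $|f_v(x)|$. In this case the \emph{suitable} choices are to continue, to take $k_i=k$, to take $v_i$ among the first $\lceil|S_i|/2\rceil$ nodes of $S_i$, and to take $g_i$ within $\epsilon_0$ of $\Pi_{i-1}\ell_{v_i}$. Then $|g_i|\ge\gamma$, as required.

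Next suppose $\bar w_\CL\le\epsilon_*/D$, so that $w_v\le\epsilon_*$ at every root. In this case the suitable choices are to stop with $j=i-1$, and to take the rows of $A$ within $\epsilon_0$ of the vectors $\Pi_j\ell_v$ of the roots. We check the constraint on $A$. The set $\{z'\in X:\|z'-z\|\le r\}$ contains a cube of side $\min\{r,1\}\ge2\tau$. So any $v\in V_j$ with $\|v\|=\min\{r,1\}$ is a difference $z'-z''$ of two of its points. By \eqref{eq:inv}, $\|G(z')-G(z'')\|\ge\|v\|/(2\kappa)$. By \eqref{eq:local} and \eqref{eq:lipV},
\[
\|Av\|\ge\frac{\|v\|}{2\kappa}-2\epsilon_*|v|\ge\frac{\|v\|}{4\kappa}.
\]

The number of choices is bounded. Each is either made from a set of bounded size, or is the choice of a node and is suitable with probability at least $\gamma_0/2$. Including the choice of $o$ below, the instruction is suitable with probability at least some $p_0=p_0(d,D,\CL,\kappa)>0$.

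\emph{Step 4: suitable instructions make progress.} Put $u^*=(x-z)/r$, so that $\|u^*\|\le1$ by \eqref{eq:r}. Let $\xi=\max_{i\le j}|f_{v_i}(x)|$, with $\xi=0$ if $j=0$. By \eqref{eq:good}, $b_{v_i}=f_{v_i}(z)/r$. So Lemma \ref{lem:comp} and \eqref{eq:local} give
\begin{align*}
b_{v_i}+h_i(q_{v_i},\Pi_{i-1}^\perp u^*,\Pi_{i-1}u^*)&=f_{v_i}(x)/r-g_i\cdot u^*,\\
\hat y+h_*(q,\Pi_j^\perp u^*,\Pi_ju^*)&=-A\Pi_ju^* .
\end{align*}
We also have $\Pi_i^\perp u^*=\Pi_{i-1}^\perp u^*+g_i(g_i\cdot u^*)/|g_i|^2$. By the first identity and (W1), at $u=u^*$,
\[
\|a_i-\Pi_i^\perp u^*\|\le\Bigl(1+\frac{K(\eta_{ik_i})}{\gamma_0}\Bigr)\|a_{i-1}-\Pi_{i-1}^\perp u^*\|+\frac{\xi}{\gamma_0r}.
\]
By the second identity,
\[
\|\Theta(u^*)-u^*\|\le(1+4\kappa K(\eta_*))\,\|a_j-\Pi_j^\perp u^*\|.
\]
Since $\Theta$ is a $\frac12$-contraction, $\|\bar u-u^*\|\le2\|\Theta(u^*)-u^*\|$. Altogether, $\|z^+-x\|\le K_1\xi$ for some bounded $K_1\ge1$.

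Give the net for $o$ the mesh $1/(12\kappa^2K_1)$. If $z^+$ is finished, the suitable choice is $o=0$, and $z^{++}$ is finished. This includes the case $\xi=0$. Otherwise the suitable choice is a net point nearest to $(x-z^+)/r(z^+)$. Then \eqref{eq:r} gives
\[
r(z^{++})\le\frac{2\kappa\,r(z^+)}{12\kappa^2K_1}\le\frac\xi3 .
\]
In this case we measure progress by
\[
\Psi(z)=\sum_{k<\CL}\bigl(\text{fraction of nodes $v$ of height $k$ with }|f_v(x)|<3r(z)\bigr)\in[0,\CL].
\]
Every node of every $S_i$ is counted in $\Psi(z)$, because $|f_v(x)|\le|f_v(z)|+r<3r$. In particular $3r(z^{++})\le\xi<3r(z)$, so no new node is counted in $\Psi(z^{++})$. Choose $i$ with $|f_{v_i}(x)|=\xi$. At least half of the nodes of $S_i$ have $|f_v(x)|\ge\xi$, and these are no longer counted. Thus a suitable round either finishes or decreases $\Psi$ by at least $\gamma_0/2$.

\emph{Step 5: conclusion.} Start at $z=0$ and run $T_0=\lfloor2\CL/\gamma_0\rfloor+1$ independent random rounds. Return one of the $T_0+1$ iterates, chosen uniformly. This defines limit networks $z_\omega(y)$ with values in $X$ and bounded total weight, indexed by a finite probability space that does not depend on $y$. By Steps 3 and 4, for every $x\in X$ the point $z_\omega(G(x))$ is finished with probability at least $p=p_0^{T_0}/(T_0+1)$.

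For each coordinate $l$ put
\[
a_{\omega,l}(y)=z_{\omega,l}(y)-\kappa\|G(z_\omega(y))-y\| .
\]
Let $y=G(x)$. By \eqref{eq:inv}, $a_{\omega,l}(y)\le x_l+\tau$ for every $\omega$. If $z_\omega(y)$ is finished, then $\|z_\omega(y)-x\|\le2\tau$ and $a_{\omega,l}(y)\ge x_l-3\tau$. By Lemma \ref{lem:sel}, $\bar F_l=\Sel((a_{\omega,l})_\omega)$ is a limit network of bounded total weight with $|\bar F_l(G(x))-x_l|\le3\tau$.

It remains to pass to a finite network on $\{\|y\|\le1\}$. Replace each fixed point by its $t$th iterate, and replace $\Sel$ by its approximation with $M_0=2^t$. The number of rounds and all Lipschitz constants are bounded, so the output changes by $O(2^{-t})$. The result is a limit network of depth $O(t)$ and bounded total weight. For $t=O(\log\frac1\tau)$, (W1) gives a finite network with the same bounds that is within $\tau/2$ of $\bar F$. Finally, the networks with these bounds on depth and weight form a precompact set of functions on $\{\|y\|\le1\}$. So finitely many of them form a $\tau/2$-net, independent of $G$. We take $F$ from this net. \qed

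\subsection{Proof for one hidden layer}
We use the cutting theorem of Chazelle and Friedman \cite{cf}; see also \cite[Section 6.5]{mat}.

\begin{lemma}[Cuttings]\label{lem:cut}
Given finitely many hyperplanes in $\BR^d$ with nonnegative masses and $r\ge1$, the cube $X$ is a union of at most $C_dr^d$ simplices of dimension $d$, such that the hyperplanes meeting the interior of any one of them carry at most $1/r$ of the total mass.
\end{lemma}

The usual statement is for $\BR^d$ and equal masses. Masses are handled by repeating hyperplanes, and each cell is then intersected with $X$ and triangulated.

\paragraph{Proof of Theorem \ref{thm:sharp}(a)}
Constants $C$ depend only on $d$ and $D$. Write $G=A_0+\sum_ia_i\sigma(\ell_i)$, where $A_0$ is affine, the $\ell_i$ are nonconstant affine functions of total weight at most one, and $\sum_i\|a_i\|\le DB$. Apply Lemma \ref{lem:cut} to the hyperplanes $\{\ell_i=0\}$, with masses $\|a_i\|$ and $r=14D\kappa B$. We obtain at most $C(\kappa B)^d$ simplices.

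\emph{Local inverses.} On each simplex $\Delta$ we have $G=A+g$, where $A$ is affine and $g$ is the sum of the terms whose hyperplanes meet the interior of $\Delta$. So $g$ has total weight at most $1/(14\kappa)$, and $A(\Delta)\subset[-1,2]^D$. By \eqref{eq:inv}, $\|A(x)-A(x')\|\ge\|x-x'\|/(2\kappa)$ on $\Delta$, and hence on $\BR^d$. The Hahn--Banach theorem gives a $2\kappa$-Lipschitz affine map $P$ with $P\circ A=\mathrm{id}$. It sends a point of $[-1,2]^D$ into $X$, so its total weight is at most $7\kappa$.

Suppose for now that some network $F^0$, of any norm, satisfies $F^0\circ G=\mathrm{id}$ on $X$. Define networks in $y$ by
\[
z_0=F^0(y),\qquad u_t=y-g(z_t),\qquad z_{t+1}=P(u_t).
\]
If $z_t$ has total weight at most $c_t\ge1$, then $z_{t+1}$ has total weight at most $7\kappa+c_t/2$. Fix $t\ge1$ so large that $z_t$ has total weight at most $15\kappa$. Then $u_t$ has total weight at most $3$.

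Let $y=G(x)$, let $x'\in\Delta$, and put $e=\|y-G(x')\|$. For every $s\ge0$,
\[
u_s-A(x')=(y-G(x'))-(g(z_s)-g(x')).
\]
If $\|z_s-x'\|\le3\kappa e$, it follows that $e/2\le\|u_s-A(x')\|\le3e/2$, and so $\|z_{s+1}-x'\|\le3\kappa e$. Since $z_0=x$, these bounds hold for all $s$. Thus $\|z_t-x\|\le4\kappa e\le8\kappa\|u_t-A(x')\|$. Minimizing over $x'$ gives
\begin{equation}\label{eq:cert}
\|z_t-x\|\le8\kappa\dist(u_t,A(\Delta)),
\end{equation}
with the distance taken in the maximum norm. If $x\in\Delta$, the choice $x'=x$ shows that both sides vanish.

\emph{Gluing.} By \eqref{eq:cert}, the map with coordinates
\begin{equation}\label{eq:glue}
F_l(y)=\max_\Delta\bigl\{z^\Delta_{t,l}(y)-8\kappa\dist(u^\Delta_t(y),A^\Delta(\Delta))\bigr\}
\end{equation}
satisfies $F\circ G=\mathrm{id}$ on $X$. If $p_0,\dots,p_d$ are the vertices of $A(\Delta)$, then by duality
\[
\dist(u,A(\Delta))=\max\{w\cdot u+b:\ \|w\|_1\le1,\ b\le-w\cdot p_i\text{ for all }i\}.
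\]
The maximum is attained at one of the at most $C$ vertices of this polyhedron, and $|b|\le2$ at each vertex. So the distance is a network of total weight at most $C$. Each term in \eqref{eq:glue} therefore has total weight at most $C\kappa$. By (W2), $F$ has total weight at most $C\kappa(\kappa B)^d$.

To obtain $F^0$, apply the same construction to a triangulation of $X$ on whose simplices $G$ is affine. There $g=0$, so $z_1=P(y)$ and $u_1=y$ do not involve $z_0$, and \eqref{eq:glue} defines a network without any initial inverse.

\emph{Width.} We evaluate \eqref{eq:glue} one ReLU at a time, carrying intermediate results in identity neurons as in \cite{ssf}. We need $D$ channels each for $y$ and $u_s$, and $d$ channels each for $F^0(y)$, $z_s$ and the running maxima. One further channel holds the distance and one holds the current ReLU. The network $F^0$ is computed first in the same channels. This layout does not increase the total weight. \qed

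\paragraph{Proof of Theorem \ref{thm:sharp}(b)}
For a Lipschitz function $f$ on $[0,1]$, let $\mathsf V(f)$ be the essential variation on $\BR$ of $f'$ extended by zero. This is a seminorm, and it is lower semicontinuous under uniform convergence. For piecewise affine $f$ we have
\begin{equation}\label{eq:V}
\mathsf V(\sigma(f))\le\mathsf V(f).
\end{equation}
Inequalities of this kind are known \cite{sav,nn}, and the proof is short. List the slopes of $f$ in order, with a zero at each end. Passing to $\sigma(f)$ replaces the block of slopes on each component of $\{f<0\}$ by zero. Such a block either contains slopes of both signs or is adjacent to one of the end zeros. In both cases the variation does not increase.

\emph{The generator.} We arrange for the inverse to compose $d$ sawtooth functions, whose numbers of teeth multiply as in \cite{tel}. Let $k$ be the largest even integer not exceeding $\kappa B/(20d)$, so that $k\ge\kappa B/(40d)$. Put
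\[
Z_j(t)=\dist(t,2k^{-j}\mathbb Z),\qquad\zeta_j=Z_j\circ\clip_{[0,k^{1-j}]}.
\]
For $1\le j\le d$, $\zeta_j$ is a $1$-Lipschitz network with one hidden layer and total weight at most $4k$. Moreover $\zeta_j\circ Z_{j-1}=Z_j$. Define $G=\frac12\one+\frac{2d}\kappa G^0$, where
\[
G^0_1(x)=x_1+\tfrac12\zeta_d(x_d),\qquad G^0_{j+1}(x)=x_{j+1}-\zeta_j(x_j)\quad(1\le j<d).
\]
Then $G(X)\subset Y$, and $G$ has total weight at most $\frac12+10dk/\kappa\le B$. If $\|G^0(x)-G^0(x')\|=e$, then
\[
|x_j-x_j'|\le(j-1)e+|x_1-x_1'|,\qquad|x_1-x_1'|\le e+\tfrac12|x_d-x_d'|.
\]
Hence $\|x-x'\|\le2de$, and $G$ is $(\kappa,0)$-invertible.

\emph{A singular pair of distributions.} Write $Z=Z_d$. Since $k$ is even, $Z(0)=Z(1)=0$, so $1+Z'/2$ is a probability density on $[0,1]$. Let $t$ have this density, and let $\mu_0$ be the law of $(t,Z_1(t),\dots,Z_{d-1}(t))$. The map $G^0$ sends this point to $(t+Z(t)/2,0,\dots,0)$. So $\nu_0=G_\#\mu_0$ is the law of $y(u)=\frac12\one+\frac{2d}\kappa(u,0,\dots,0)$ with $u$ uniform on $[0,1]$.

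Suppose $F_\#\nu_0=\mu_0$, where $F$ is a uniform limit on $Y$ of networks of norm at most $R_0$. Put $f(u)=F_1(y(u))$. Each input $y_j(u)$, and the constant input, has $\mathsf V\le4d/\kappa$. By \eqref{eq:V}, induction over the layers and lower semicontinuity, $\mathsf V(f)\le4dR_0/\kappa$.

The function $f$ sends Lebesgue measure to the density $1+Z'/2\le3/2$. Applying this to short intervals shows that $|f'|\ge2/3$ wherever $f$ is differentiable. The map $a\mapsto1/a$, extended by $0\mapsto0$, is $\frac94$-Lipschitz on $\{0\}\cup\{|a|\ge\frac23\}$. Since $|Z'|=1$ almost everywhere and $|Z|\le k^{-d}$, integration by parts gives
\[
\frac12=\int_0^1Z'\Bigl(1+\frac{Z'}2\Bigr)\dd t=\int_0^1Z'(f(u))\,\dd u=\int_0^1\frac{(Z\circ f)'}{f'}\,\dd u\le\frac94k^{-d}\,\mathsf V(f).
\]
Thus $R_0\ge\kappa k^d/(18d)$. Now fix $R_0=c_d\kappa^{d+1}B^d$ with $c_d=(40d)^{-d}/(19d)$. For this value, no such $F$ exists.

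\emph{Smoothing.} Let $d_1$ be the distance defined by the discriminators $\pm\sigma(\ell)$, with $\ell$ affine of total weight at most one. It is at most $d_{\SD_X}$ and at most the Wasserstein distance $W_1$ for the maximum norm. It separates compactly supported distributions by the Cram\'er--Wold theorem. The uniform closure of the networks of norm at most $R_0$ is compact. So $d_1(\mu_0,F_\#\nu_0)$ has a positive minimum $2\varepsilon_0$ on it.

Choose an absolutely continuous $\mu$ on $X$ with $(1+R_0B)W_1(\mu,\mu_0)\le\varepsilon_0$. Then $\nu=G_\#\mu$ is absolutely continuous, because $G$ is bi-Lipschitz. By the triangle inequality, $L(F,G')\ge d_1(\mu,F_\#\nu)\ge\varepsilon_0$. \qed

\subsection{Proof for approximation and estimation error analysis}

\paragraph{Proof of Proposition \ref{prop:app}}
The map $T$ and a Lipschitz extension of its inverse have zero loss, so $L^*=0$. Choose a network $G$ of depth $\CL_0$ and norm at most $B_0$ with $\sup_X\|G-T\|\le\tau/(2\kappa)$. It is $(\kappa,\tau)$-invertible. Let $F$ be given by Theorem \ref{thm:deep}. Both networks belong to the generator classes when $\CW$ is large. For every $x\in X$,
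\begin{gather*}
\|F(G(x))-x\|\le4\tau,\qquad\|F(T(x))-x\|\le(4+R)\tau,\\
\|G(F(T(x)))-T(x)\|\le B_0(4+R)\tau+\tau .
\end{gather*}
Since $\nu=T_\#\mu$ and the discriminators are $1$-Lipschitz, it follows that $L(F,G)\le C(1+\lambda)\tau$. \qed

\paragraph{Proof of Proposition \ref{prop:est}}
We follow \cite{grs}, allowing identity neurons. Let $\CK_\ell$ be the class of scalar networks on $X$ with depth $\ell$ and total weight at most one. Then $\CK_{\ell+1}$ lies in the convex hull of $\CK_\ell\cup\sigma(\CK_\ell)\cup-\sigma(\CK_\ell)$. For independent random signs $\epsilon_i$ and $t>0$, put
\[
M_\ell=\BE_\epsilon\exp\Bigl(t\sup_{f\in\CK_\ell}\sum_{i=1}^n\epsilon_if(x_i)\Bigr).
\]
By the contraction inequality \cite[Eq.~(4.20)]{lt}, replacing $f$ with $\sigma(f)$ or with $-\sigma(f)$ does not increase this expectation. So $M_{\ell+1}\le3M_\ell$, while $M_0\le(2d+2)e^{t^2n/2}$. Jensen's inequality and optimization in $t$ bound the Rademacher complexity of $\CK_\ell$ by $\sqrt{2(\ell\log3+\log(2d+2))/n}$.

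The functions in $\CK_\ell$ are bounded by one. By symmetrization and McDiarmid's inequality, with probability at least $1-\delta/2$,
\[
\sup_{f\in\CK_\ell}|\BE_{\hat\mu}f-\BE_\mu f|\le C\sqrt{\frac{\ell+\log(2/\delta)}n}.
\]
The same holds for the sample from $\nu$. Every integrand in $L(F,G)$, including the cycle terms and the discriminators composed with generators, is a network of depth at most $2\CL+1$ and total weight at most $2D(1+R^2)$. Taking $\ell=2\CL+1$ bounds $\sup|L-\hat L|$ over the generator classes. The estimation error is at most twice this supremum. \qed

\end{appendices}
\end{document}
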